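\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\Ag}{\mathcal A_{\mathrm{gen}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bn}{\mathbf n}
\newcommand{\sk}{\mathsf k}
\newcommand{\sd}{\mathsf d}
\newcommand{\eb}{\bar\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\artanh}{artanh}

\title{Grokking Inside the Critical Window of Linear Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

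\begin{document}
\maketitle

\begin{abstract}
Beck, Levi and Bar Sinai studied logistic regression with $N$ samples, one noiseless signal feature and $d$ noise features. They showed that it generalizes perfectly exactly when the noise vectors cannot be separated from the origin, and that the delay diverges as $d/N\uparrow1/2$ under strong noise. We determine what happens inside the window $N-2d=O(\sqrt N)$, where separability is itself random. For the logistic loss, anisotropic Gaussian features and a noisy signal, the learning curve on the scale $\log t\asymp N^{1/4}$ converges to the solution of an explicit scalar equation with one Gaussian coefficient. We obtain the limit laws of the final accuracy and, for a noiseless signal, of the grokking time. The final accuracy drops once the relative signal noise reaches order $N^{-1/4}$. We then prove that this fragility is distribution-free: under strong perpendicular noise, a bound of the same order holds for every feature law with symmetric unimodal marginals, with no moment or independence assumptions.
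\end{abstract}

\section{Introduction}

A model can fit its training set long before it predicts well on new data. This effect, called grokking \cite{power}, is often strongest near a threshold in the sample size, which invites a comparison with critical phenomena. A critical point of a finite system is smeared over a window. A quantitative theory should say what happens in that window and which perturbations matter there.

Beck, Levi and Bar Sinai \cite{beck} proposed a model in which these questions are precise. Two Gaussian classes are separated along one axis and carry noise in $d$ further directions. Assuming no noise along the separating axis, they proved that training generalizes perfectly if and only if the $N$ noise vectors are inseparable from the origin. This places the critical point at $\lambda=d/N=1/2$. They also showed that the limiting norm of the noise weights diverges there, so that strong noise delays generalization arbitrarily. Their dynamical arguments use the exponential loss, their rates come from a two-point model, and noise along the separating axis is examined numerically.

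Here we analyze the full model at the critical point, with all parameters varying jointly. We prove the following.
\begin{enumerate}
\item The learning curve has an explicit limit inside the critical window (Theorem~\ref{thm:main}). The limit is random, and a single Gaussian variable accounts for all of its randomness. The theorem also covers the crossover out of the window.
\item The dichotomy of \cite{beck} extends to a formula for the final accuracy in the presence of signal noise.
\item At $N=2d$, for inseparable data, a noiseless signal and strong perpendicular noise, the time $T_\alpha$ needed to secure test accuracy $\alpha$ satisfies
\[
N^{-1/4}\log T_\alpha\ \Rightarrow\ \Phi^{-1}(\alpha)\sqrt{(\pi^2/8+\log^22)/|G|}
\]
(Corollary~\ref{cor:time}). Throughout, $G$ is standard normal and $\Phi$ is its distribution function.
\item For every feature law with symmetric unimodal marginals, under strong perpendicular noise, a small amount of signal noise reduces the final accuracy to chance (Theorem~\ref{thm:free}). The noise level in our bound has the optimal order.
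\end{enumerate}

Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:time} computes the grokking time, Section~\ref{sec:free} treats non-Gaussian data, and Section~\ref{sec:disc} lists what is left open. The appendices contain the quoted tools and three supporting estimates.

\section{Related Work}

Delayed generalization has been analyzed in linear regression \cite{levi}, ridge regression \cite{xu} and logit-regularized classification \cite{beck2}. Vedantam et al.\ \cite{vedantam} bound a delay caused by unbalanced support vectors at a fixed margin. Gning and Dohmatob \cite{gning} obtain plateau lengths for a bilinear model with the squared loss, including the edge $d/N\to1$. Bi et al.\ \cite{bi} test finite-size scaling of grokking empirically.

The threshold $1/2$ is due to Wendel and Cover \cite{wendel,cover}. Cand\`es and Sur \cite{candes} extend it to logistic models with signal and bound the width of the window. At fixed aspect ratios away from the threshold, the maximum likelihood and maximum margin estimators have deterministic limits \cite{sur,mrsy}, and universality is known for the latter \cite{mrss}. These results do not describe the training trajectory inside the window.

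We borrow several ideas. Conformal time comes from \cite{beck}. Comparison of a convex flow with a reference path is standard \cite{ags,soudry,ji}. We use conic integral geometry \cite{almt,mccoy}, and the passage from the Steiner formula to Gaussian fluctuations for a single cone follows Goldstein, Nourdin and Peccati \cite{gnp}. Our additional step is to show that a continuum of cones shares one fluctuation. Section~\ref{sec:free} combines Wendel's sign flips with the exchangeability count of the sampling lemma \cite{gartner}. It is close in spirit to Mourtada's distribution-free bounds for least squares \cite{mourtada}.

\section{Grokking in the Critical Window}\label{sec:main}

\subsection{Model setup and main result}

After absorbing the labels and rescaling, a sample in the model of \cite{beck} is $(1+\nu\xi_i,x_i)$, with independent $\xi_i\sim\mathcal N(0,1)$ and $x_i\sim\mathcal N(0,\Sigma)$. Here $\nu\ge0$ is the relative noise along the separating axis. The output
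\[
f_i=S\cdot x_i+b(1+\nu\xi_i)
\]
is correct when it is negative. We train $w=(S,b)$ by
\[
\dot w=-\nabla\cL(w),\qquad w(0)=0,\qquad \cL=\frac1N\sum_i\ell(f_i),\qquad \ell(z)=\log(1+e^z).
\]
The test accuracy is $\Ag=\Phi\big(-b/\sqrt{S^\top\Sigma S+\nu^2b^2}\big)$. Let $\cI$ be the event that the $x_i$ are inseparable from the origin. On $\cI$, let $S_\infty$ be the minimizer of $\sum_ie^{S\cdot x_i}$, as in \cite{beck}.

\paragraph{Scaling.} Put $\sigma^2=d/\operatorname{tr}\Sigma^{-1}$, and assume $\Sigma\succeq c_0\sigma^2I$ for a fixed $c_0>0$. This allows $\Sigma=\sigma^2I$ and every decaying power-law spectrum. Let $d,\Sigma,\nu$ depend on $N$, and suppose that for some $\rho=\rho_N\to\infty$,
\begin{equation}\label{eq:scaling}
\rho^2(1-2\lambda)\to k_0,\qquad \frac{\rho^2}{\sqrt N}\to k_1,\qquad \rho\nu\to v,\qquad
s_N:=\sqrt{\frac\pi8}\,\frac{\sigma^2}{\rho^2}\to s\in(0,\infty],
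\end{equation}
with $k_0,k_1,v$ finite. The critical window is the case $\rho=N^{1/4}$. Any sequence with $\lambda\to1/2$, $\sigma\to\infty$ and $\nu\to0$ satisfies \eqref{eq:scaling} along subsequences, with $\rho=\min(N^{1/4},|1-2\lambda|^{-1/2},\nu^{-1},\sigma)$.

\paragraph{The limiting equation.} Let $a=\pi^2/8+\log^22$. For $s<\infty$ and $k\in\R$, let $R_k$ be the positive solution of
\begin{equation}\label{eq:ode}
R'(y)=s\Big(\frac{a+v^2y^2}{R(y)^2}-k\Big),\qquad R(0+)=0.
\end{equation}
It exists by Peano's theorem applied to $R^3$. The right side decreases in $R$, so solutions do not move apart, which gives uniqueness and continuity in $k$. For $s=\infty$ and $k>0$, put $R_k(y)=\sqrt{(a+v^2y^2)/k}$. In both cases let $\omega_k$ be the minimizer on $[0,\infty)$ of
\[
j(R)=\frac{R^2}{2s}+kR+\frac{v^2}R,
\]
where the last term is omitted if $v=0$. We read $\Phi(1/0)$ as $1$.

\begin{theorem}\label{thm:main}
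There are functions $k_N$ of the training data, with $k_N\Rightarrow\kappa:=k_0+k_1G$, for which the following hold. If $s=\infty$, parts 1 and 2 are asserted on the event $\{k_N\ge\delta\}$, for every fixed $\delta>0$.
\begin{enumerate}
\item Uniformly for $y$ in compact subsets of $(0,\infty)$, at time $t=e^{\rho y}$ the training accuracy is $1-o_P(1)$, and
\[
\frac b\rho=-y+o_P(1),\qquad \frac{\|\Sigma^{1/2}S\|}\rho=R_{k_N}(y)+o_P(1),\qquad
\Ag=\Phi\Big(\frac y{R_{k_N}(y)}\Big)+o_P(1).
\]
\item The final accuracy is $\lim_{t\to\infty}\Ag=\Phi(1/\omega_{k_N})+o_P(1)$.
\item If $(k_0,k_1)\ne(0,0)$, then $\PP(\cI\,\triangle\,\{k_N>0\})\to0$, and on $\cI$,
\[
\|\Sigma^{1/2}S_\infty\|/\rho=\sqrt{a/k_N}+o_P(1).
\]
\end{enumerate}
\end{theorem}

Since $y/R_k(y)\to0$ as $y\downarrow0$, the limiting test accuracy starts at chance although the training set is already fitted. By part 3, the norm grows like $(1-2\lambda)^{-1/2}$ and saturates at order $N^{1/4}$. This is much faster than the logarithmic growth in the two-point model of \cite{beck}.

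The proof has three ingredients.
\begin{itemize}
\item The least loss at a given amount of overfitting is an explicit function with one random coefficient (Proposition~\ref{prop:profile}).
\item All large weights of moderate loss point in nearly the same direction (Proposition~\ref{prop:ray}).
\item The early phase, in which the logistic and exponential losses differ, is negligible (Proposition~\ref{prop:early}).
\end{itemize}

\subsection{One random number determines the loss profile}

For $u\in\R^N$ write $\av u=N^{-1}\sum_iu_i$ and $|u|=\av{u^2}^{1/2}$. Functions and products of vectors act coordinatewise, $u=u_+-u_-$, and $\|\cdot\|$ is the Euclidean norm. Let $Z$ be the standard Gaussian matrix with rows $\Sigma^{-1/2}x_i$. Set
\[
m=\E G_+=\frac1{\sqrt{2\pi}},\qquad r(u)=-\frac{\av u}m,\qquad \gamma=\frac{e^{\gamma_E/2}}{\sqrt2},
\]
where $\gamma_E$ is Euler's constant. Then $s_N=\sigma^2/(4m\rho^2)$ and $\gamma m<1/2$. Differentiating $\E|G|^z=2^{z/2}\Gamma(\frac{z+1}2)/\sqrt\pi$ at $z=0$ and $z=1$ gives
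\begin{equation}\label{eq:const}
\E[G_+\log(\gamma|G|)]=0,\qquad \E\log^2(\gamma|G|)=a.
\end{equation}
We often use $N^{-1/2}=O(\rho^{-2})$, which follows from \eqref{eq:scaling}.

The function $\psi_\Lambda(z)=\Lambda\log(1+e^z/\Lambda)$ increases to $e^z$ as $\Lambda\uparrow\infty$. Define
\begin{gather*}
H^+(u,\theta)=\frac{4\rho}\gamma\big(\av{e^{u-\theta\xi}}-\gamma m\big),\qquad
H^-(u,\theta)=\frac{4\rho}\gamma\big(\av{\psi_{\rho^3}(u-\theta\xi)}-\gamma m\big),\\
H^0(u,\theta)=4m\rho\max_i(u_i-\theta\xi_i).
\end{gather*}
The first two will enclose the training loss, and the third measures the margin. For $\bullet\in\{+,-,0\}$ let
\[
U_N^\bullet(R,\theta)=\min\{H^\bullet(\rho ZV,\theta):V\in\R^d,\ r(ZV)=R\}.
\]
The minimum is attained, because a bound on $H^\bullet$ bounds each coordinate from above while the mean is fixed. Each $U_N^\bullet$ is convex on $\R^2$. Put $a^\pm=a$, $a^0=0$ and $k_N=U_N^+(1,0)-a$.

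\begin{proposition}\label{prop:profile}
We have $k_N\Rightarrow\kappa$. For each $\bullet$, locally uniformly in $R>0$ and $\theta\in\R$,
\[
U_N^\bullet(R,\theta)=k_NR+\frac{a^\bullet+\theta^2}R+o_P(1).
\]
\end{proposition}

To prove this we let the number of features vary. Extend $Z$ to an $N\times N$ Gaussian matrix, and let $F_n$ be the span of its first $n$ columns. Fix $\bullet$ and $\theta$, and write $A=a^\bullet+\theta^2$ and $\sk(R,h)=h/R-A/R^2$. For a point or compact segment $I\subset(0,\infty)\times\R$, consider the compact convex set
\[
K_I=\{u:\ r(u)=\rho R\text{ and }H^\bullet(u,\theta)\le h\text{ for some }(R,h)\in I\}.
\]
Let $D_I=\min\{n:F_n\cap K_I\ne\emptyset\}$ and $X_I=2\rho^2(D_I-d)/N$. The next lemma is proved in Appendix~\ref{app:hit}.

\begin{lemma}\label{lem:hit}
$X_I\Rightarrow\kappa-\max_I\sk$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:profile}]
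We use one observation repeatedly. If $X_N\ge X_N'-o_P(1)$, and the two limit laws are those of $\kappa+c$ and $\kappa+c'$, then
\begin{equation}\label{eq:order}
\limsup_N\E\min(1,|X_N-X_N'|)\le c-c'.
\end{equation}
Indeed, in every subsequential joint limit the difference is nonnegative and has mean $c-c'$.

Let $P,P'$ lie on the curve $h=kR+A/R$, with abscissas differing by $\delta$. Let $P''$ be the point on the tangent at $P$ with the same abscissa as $P'$, and let $I=[P,P'']$. The tangent lies below the curve. Hence $\max_I\sk=k$, $\sk(P'')=k-O(\delta^2)$, and
\[
X_P\ge X_I,\qquad X_{P''}\ge X_I,\qquad X_{P''}\ge X_{P'}.
\]
Three applications of \eqref{eq:order} give $\limsup\E\min(1,|X_P-X_{P'}|)=O(\delta^2)$, uniformly on compact arcs. Subdividing an arc into $n$ pieces gives a total of $O(1/n)$. Thus $X_P-X_{P'}=o_P(1)$ for any two points of the curve.

Put $k_N^\bullet(R,\theta)=\sk(R,U_N^\bullet(R,\theta))$. For $P=(R,kR+A/R)$ we have $\{k_N^\bullet(R,\theta)\le k\}=\{X_P\le0\}$, so $k_N^\bullet(R,\theta)\Rightarrow\kappa$. If $k$ is not an atom of $\kappa$, these events for two values of $R$ differ with vanishing probability. Tightness and a finite grid of values of $k$ now show that $k_N^\bullet(R,\theta)$ does not depend on $R$, up to $o_P(1)$.

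To remove the dependence on $\theta$, use
\[
2U_N^\bullet(\tfrac{R+1}2,\theta)\le U_N^\bullet(R,\theta')+U_N^\bullet(1,2\theta-\theta').
\]
Divide by $R$, let $N\to\infty$ and then $R\to\infty$. The coefficient at $\theta$ is at most the one at $\theta'$, up to $o_P(1)$, and the converse follows by symmetry. Call the common coefficient $k_N^\bullet$.

Since $H^-\le H^+$, we have $k_N^-\le k_N^++o_P(1)$. Adding minimizers gives
\[
U_N^+(R+1,0)\le U_N^+(1,0)+U_N^0(R,0)+o_P(1),
\]
so taking $R$ large yields $k_N^+\le k_N^0+o_P(1)$. By \eqref{eq:order}, all three coefficients equal $k_N+o_P(1)$. Finally, pointwise convergence of the convex functions $U_N^\bullet-k_NR$ is locally uniform.
\end{proof}

Define $\|V\|_*=\sigma\|\Sigma^{-1/2}V\|$, so that $\|V\|_*\le c_0^{-1/2}\|V\|$. The next two propositions are proved in Appendices~\ref{app:ray} and~\ref{app:early}.

\begin{proposition}\label{prop:ray}
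There is a random unit vector $\bn$ with $\|\bn\|_*=1+o_P(1)$ such that, uniformly over all $V$ with $\av{(\rho ZV)_+}\le\rho^{2/3}$,
\[
\|V-R\bn\|=o_P(1)(1+|R|),\qquad\text{where }R=r(ZV).
\]
\end{proposition}

\begin{proposition}\label{prop:early}
At time $t_0=\rho^4$ we have $\|\Sigma^{1/2}S(t_0)/\rho\|_*=o_P(s_N)$.
\end{proposition}

\subsection{Combining the estimates: why does the flow follow one equation?}\label{sec:flow}

By the subsequence criterion for convergence in probability and tightness of $k_N$, it suffices to treat a deterministic sequence of data sets along which the preceding estimates hold and $k_N\to k$. If $s=\infty$, parts 1 and 2 require only $k>0$. By the law of large numbers and Markov's inequality, we may also assume
\begin{equation}\label{eq:xi}
\av{e^{c|\xi|}}=O(1)\text{ for each }c,\qquad \rho\av\xi\to0,\qquad
\av{|\xi|1_{|\xi|>\rho^{3/4}}}\le e^{-\rho^{3/2}/4},
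\end{equation}
where the absolute values are coordinatewise. Write $U(R,\theta)=kR+(a+\theta^2)/R$. Along the flow put
\begin{gather*}
B=-b,\quad \theta=\nu B,\quad V=\Sigma^{1/2}S/\rho,\quad u=\rho ZV,\quad R=r(ZV),\quad \beta=\log(1+t),\\
\cE=e^B\cL=\av{\psi_{e^B}(u-\theta\xi)},\qquad H=\frac{4\rho}\gamma(\cE-\gamma m).
\end{gather*}
Fix $Y$ and consider times with $\beta\le Y\rho$. Constants may depend on $Y$ and on the limiting parameters.

\paragraph{Preliminary bounds.} For any fixed $w'$, differentiation and convexity show that
\[
\tfrac12\|w-w'\|^2+t(\cL(w)-\cL(w'))+\tfrac{t^2}2\|\nabla\cL(w)\|^2
\]
is nonincreasing. For a given final time, take $w'=(0,-\beta)$. Then $e^\beta\cL(w')\le\av{e^{-\nu\beta\xi}}\le C$, and so
\begin{equation}\label{eq:apriori}
\|w\|+t\|\nabla\cL\|\le C(1+\beta),\qquad \cL\le C(1+\beta)^2e^{-\beta},\qquad |\theta|\le C.
\end{equation}
The training error is at most $\cL/\log2$, which proves the claim about training accuracy. Also $(z+M)_+\le\ell(z+M)\le e^M\ell(z)$ for $M\ge0$. Taking $M=-\log\cL$ gives
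\begin{equation}\label{eq:pos}
\av{u_+}\le C+(\log\cE)_+.
\end{equation}
Neither \eqref{eq:apriori} nor \eqref{eq:pos} uses Proposition~\ref{prop:early}.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We start at $t_0=\rho^4$. If $s<\infty$, then $R(t_0)\to0$ by Propositions~\ref{prop:ray} and~\ref{prop:early}, and we stop if $R$ reaches $2+\max_{[0,Y+1]}R_k$. If $s=\infty$ we do not stop. In either case, Proposition~\ref{prop:profile} and convexity give
\begin{equation}\label{eq:coercive}
U_N^-(R,\theta)\ge c|R|-C.
\end{equation}

\emph{Step 1: the flow stays near the ray.} By \eqref{eq:coercive}, $\av{\psi_{\rho^3}(u-\theta\xi)}\ge\gamma m-C/\rho$. If $e^B\le\rho^3$, this forces $\cL\ge c\rho^{-3}$, contrary to \eqref{eq:apriori}. Hence $e^B>\rho^3$, and
\begin{equation}\label{eq:lower}
H\ge U_N^-(R,\theta),\qquad \cE\ge c,\qquad e^B\ge c/\cL\gg\rho^3.
\end{equation}
Comparison with the moving point $(0,-\beta)$ now gives
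\[
\frac d{d\beta}\frac{\|S\|^2+(B-\beta)^2}2\le C-ce^{\beta-B}+(\beta-B)\le C'.
\]
Therefore $\|S\|+|B-\beta|\le C\sqrt\rho$, and $\log\cE\le C\sqrt\rho$ by \eqref{eq:apriori}. By \eqref{eq:pos}, Proposition~\ref{prop:ray} applies. We obtain
\begin{equation}\label{eq:near}
\|V-R\bn\|=o(1+|R|),\qquad 1+|R|\le C\min\big(1+|H|,\sqrt{s_N\rho}\big).
\end{equation}

\emph{Step 2: conformal time.} Let $\tau=(\gamma m/\rho)\int_{t_0}^te^{-B}dt'$ and $\Lambda=e^B$. Then
\[
\frac{d(B/\rho)}{d\tau}=\frac1{\gamma m}\av{\psi_\Lambda'(u-\theta\xi)(1+\nu\xi)}.
\]
Since $0\le\psi'_\Lambda\le\min(\psi_\Lambda,\Lambda)$ and $\Lambda\le e^{C\rho}$, splitting at $|\xi_i|=\rho^{3/4}$ and using \eqref{eq:xi} shows that the term containing $\nu\xi$ is $o(\cE)$. For fixed $\delta>0$ and large $N$,
\[
\psi_{\rho^3}\le(1+\delta)\psi'_\Lambda+\delta\psi_\Lambda.
\]
To see this when $e^z\le\delta\Lambda$, use $e^z\le(1+\delta)\psi'_\Lambda(z)$. Otherwise, with $Q=\Lambda/\rho^3\to\infty$, the ratio $\psi_{\rho^3}(z)/\psi_\Lambda(z)$ is at most $Q^{-1}(1+\log Q/\log(1+\delta))$. Thus $\gamma m-o(\cE)\le\av{\psi'_\Lambda}\le\cE$, which gives
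\begin{equation}\label{eq:clock}
\Big|\frac{d(B/\rho)}{d\tau}-1\Big|\le o(1)+\frac{C|H|}\rho,\qquad
\Big|\frac{d\theta}{d\tau}\Big|\le C\Big(1+\frac{|H|}\rho\Big).
\end{equation}

\emph{Step 3: a reference path.} Triangulate a compact rectangle in $(0,\infty)\times\R$. At each vertex take the minimizer defining $U_N^+$, and interpolate affinely to obtain a map $\mathcal V$. Let the mesh tend to zero slowly enough. By Proposition~\ref{prop:ray}, the map $(\bar R,\theta)\mapsto\mathcal V(\bar R,\theta)-\bar R\bn$ then has supremum norm and Lipschitz constant $o(1)$. By joint convexity of $H^+$ and Proposition~\ref{prop:profile},
\[
H^+(\rho Z\mathcal V(\bar R,\theta),\theta)\le U(\bar R,\theta)+o(1).
\]
Let $\bar R(\tau)$ be a fixed Lipschitz path in a compact subset of $(0,\infty)$, and put $\Delta=\|V-\mathcal V(\bar R,\theta)\|_*$. Convexity of $\cL$ in $S$ and $\psi_\Lambda\le\exp$ yield
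\begin{equation}\label{eq:master}
\frac d{d\tau}\frac{\Delta^2}2\le s_N\big(U(\bar R,\theta)-H\big)-(R-\bar R)\bar R'+o(s_N)(1+|H|)
\end{equation}
almost everywhere. The first term comes from the motion of $V$. The motion of the reference point gives the second term, with error $o(1)(1+|R|)(1+|H|/\rho)$. This error is absorbed in the last term by \eqref{eq:near}.

Take $\bar R\equiv1$. Since $H\ge-C$, integration gives
\begin{equation}\label{eq:intH}
\int_0^\tau|H|\le C\big(\tau+\Delta(0)^2/s_N\big)\le C(\tau+\log^2\rho).
\end{equation}
Together with \eqref{eq:clock}, this shows that $B/\rho=\tau+o(1+\tau)$. By Step 1, uniformly,
\[
\tau=\beta/\rho+o(1)=B/\rho+o(1),\qquad \theta=v\tau+o(1).
\]

\emph{Step 4: the case $s<\infty$.} Let $\bar R$ solve the differential equation in \eqref{eq:ode} with $\bar R(0)=\delta\in(0,1/2)$. Then $|\bar R-R_k|\le\delta$ and $\bar R'=-s\,\partial_RU(\bar R,v\tau)$. Subgradients of $U_N^-$ converge locally uniformly to the gradient of $U$, so \eqref{eq:lower} gives
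\[
H\ge U(\bar R,\theta)+(R-\bar R)\partial_RU(\bar R,v\tau)-o(1+|R|).
\]
The right side of \eqref{eq:master} is therefore at most $o(1+|H|)$. Here $\|V(t_0)\|_*\to0$, so the first bound in \eqref{eq:intH} gives $\int|H|=O(1)$, and $\Delta(0)=\delta+o(1)$. It follows that $\Delta\le\delta+o(1)$ and $|R-R_k(\tau)|\le2\delta+o(1)$. In particular the stopping level is never reached. Now let $\delta\downarrow0$.

\emph{Step 5: the case $s=\infty$.} Take $\bar R=R_k$, the strict minimizer of $U(\cdot,v\tau)$. Suppose $\Delta\ge\delta$. Then $|R-\bar R|\ge\Delta/2$ by \eqref{eq:near}, so convexity and \eqref{eq:lower} give
\[
H-U(\bar R,\theta)\ge c_\delta(1+|R|+|H|).
\]
By \eqref{eq:master}, $d\Delta/d\tau\le-c'_\delta s_N$ at such times. Since $\Delta(0)=o(s_N)$, the bound $\Delta\le\delta$ is reached by a time $\tau=o(1)$ and then persists.

In both cases $\|V\|=R_k(\beta/\rho)+o(1)$ when $\beta/\rho$ is bounded away from $0$. The formula for $\Ag$ follows because $\nu\to0$.
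\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $\hat w$ minimize $\frac12\|w\|^2+\max_if_i(w)$. If the minimum is negative, then $\hat w$ is a positive multiple of the maximum margin direction, to which the flow converges in direction (Appendix~\ref{app:tools}). In this proof only, write $V=\Sigma^{1/2}S$, with $R=r(ZV)$ and $B=-b$. Adding $1/2$ to the objective and multiplying by $4m\rho^2$ turns it into
\[
\mathcal J=2m\rho^2(B-1)^2+\frac{\|V\|_*^2}{2s_N}+H^0(\rho ZV,\rho\nu B).
\]
Propositions~\ref{prop:profile} and~\ref{prop:ray} give two facts.
\begin{enumerate}
\item[(a)] For each $R>0$ there is a point with this $R$, with $B=1$, and with $\mathcal J=j(R)+o(1)$. In particular the original minimum is negative.
\item[(b)] If $\mathcal J\le C$ and $(R,B)$ lies in a fixed compact subset of $(0,\infty)\times\R$, then $B=1+o(1)$, $V=R\bn+o(1)$ and $\mathcal J\ge j(R)-o(1)$.
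\end{enumerate}
Join $\hat w$ by a segment to the point in (a) with $R=1$. Along it $\mathcal J\le C$. Applying (b) near that point and extrapolating linearly gives
\[
|\hat B-1|+\|\hat V-\hat R\bn\|=o(1+|\hat R|).
\]
If $\hat R\ge\omega_k+2\delta$, the segment from the point in (a) with $R=\omega_k+\delta$ to $\hat w$ contradicts (b) at $R=\omega_k+2\delta$. If $\omega_k>0$, the same argument excludes $\hat R\le\omega_k-2\delta$ for small $\delta$. Finally, a maximum is at least a mean, so $\mathcal J\ge-4m^2\rho^2R-o(|B|)$ by \eqref{eq:xi}. This forces $\hat R\ge-o(1)$. Hence $\hat B\to1$ and $\|\hat V\|\to\omega_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
For separable data, adding a separating vector shows that $U_N^+(\cdot,0)$ is nonincreasing. By Proposition~\ref{prop:profile}, $\PP(\cI^c,k_N\ge\delta)\to0$ for every $\delta>0$. Wendel's formula \eqref{eq:wendel} gives $\PP(\cI)\to\PP(\kappa>0)$, and $\kappa$ has no atom at $0$. This identifies the two events. For $k>0$, the minimizer of the convex function $U_N^+(\cdot,0)$ tends to $\sqrt{a/k}$. Proposition~\ref{prop:ray} converts this into the claim about $S_\infty$.
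\end{proof}

\section{The Grokking Time From the Limiting Equation}\label{sec:time}

For $\alpha\in(1/2,1)$, let $z_\alpha=\Phi^{-1}(\alpha)$ and $T_\alpha=\sup\{t>0:\Ag(t)<\alpha\}$.

\begin{corollary}\label{cor:time}
Let $\nu=0$, and suppose $k_0>0$ or $k_1>0$. Conditionally on $\cI$,
\[
\frac{\log T_\alpha}\rho=z_\alpha\,\zeta\sqrt{\frac a{k_N}}+o_P(1),\qquad\text{where}\quad
\frac{\artanh\zeta}\zeta=1+sz_\alpha k_N,\quad\zeta\in(0,1),
\]
and $\zeta=1$ if $s=\infty$. In particular, for $N=2d$ and $\sigma/N^{1/4}\to\infty$, the conditional law of $N^{-1/4}\log T_\alpha$ tends to that of $z_\alpha\sqrt{a/|G|}$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} we may assume $k_N\to k>0$. For finite $s$, write $R_k=\zeta\sqrt{a/k}$. Integrating \eqref{eq:ode} gives $sky=\sqrt{a/k}\,(\artanh\zeta-\zeta)$. Thus $y/R_k(y)$ increases strictly from $0$ to $\infty$ and equals $z_\alpha$ at the stated point. For $s=\infty$ the same is immediate.

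It remains to exclude a later drop in accuracy. We use the notation of Section~\ref{sec:flow}. Since $\nu=0$, $B$ is increasing, so it suffices to prove $\|V\|\le C$ for all $t\ge e^\rho$. Both \eqref{eq:pos} and $H\ge U_N^-(R,0)\ge c|R|-C$ hold at all these times. Let $\cE_\infty=N^{-1}\sum_ie^{S_\infty\cdot x_i}=\gamma m+O(1/\rho)$, which is less than $1/2$. Convexity gives
\[
\frac d{dt}\frac{\|S-S_\infty\|^2}2\le e^{-B}(\cE_\infty-\cE).
\]
When $\cE\le\cE_\infty$ we have $|R|\le C$, and so $\|V\|_*\le C$ by Proposition~\ref{prop:ray}. At all other times $\|S-S_\infty\|$ decreases. Hence $\|V\|_*\le C$ and $\|S-S_\infty\|\le C$ for all $t\ge e^\rho$.

On an interval where $\cE\ge1$, we have $\frac d{dt}\|S-S_\infty\|^2\le-\cL\le-\dot B$. So $B$ grows by at most $C$ on that interval, while $\cL$ decreases. The bound $\log\cE\le C\sqrt\rho$, known at time $e^\rho$, therefore persists. Proposition~\ref{prop:ray} applies at all later times and gives $\|V\|\le C$.
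\end{proof}

\section{Extension Beyond Gaussian Data}\label{sec:free}

Put $\eb=(1-2\lambda)_++N^{-1/2}$. Take $\rho=\eb^{-1/2}$ and $s=\infty$ in Theorem~\ref{thm:main}. For inseparable data the final accuracy is then
\begin{equation}\label{eq:plateau}
\Phi\big(\sqrt{k_N}/v\big)+o_P(1),\qquad v=\lim\nu/\sqrt{\eb}.
\end{equation}
So $\nu\ll1$ does not ensure generalization near the critical point. The relevant scale for $\nu$ is $\sqrt{\eb}$, and we now show that no feature law in a large class does better.

Let $x_i=\sigma x_i^0$, with the $x_i^0$ i.i.d.\ and independent of the Gaussian $\xi_i$. Assume only that \emph{$S\cdot x^0$ has an even unimodal density for every $S\ne0$}. This includes all symmetric log-concave densities, all mixtures of centered nondegenerate Gaussians, and independent Cauchy coordinates. Let $\mathcal A_\infty=\lim_{\sigma\to\infty}\lim_{t\to\infty}\Ag$.

\begin{theorem}\label{thm:free}
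For every $\delta>0$ there are constants $C_\delta,N_\delta$ with the following property. For all $N\ge N_\delta$, all $d$, all $\nu>0$ and all such laws, with probability at least $1-\delta-N\Phi(-1/\nu)$ the limit $\mathcal A_\infty$ exists and
\[
\mathcal A_\infty\le\frac12+C_\delta\frac{\sqrt{\eb}}\nu.
\]
\end{theorem}

By \eqref{eq:plateau}, with $\sigma$ growing sufficiently fast, Gaussian data attain the order $\sqrt{\eb}/\nu$. If $\sqrt{\eb}\ll\nu\le(3\log N)^{-1/2}$, the signal coordinate alone has error at most $N^{-3/2}$, yet training ends at chance level.

\begin{proof}
Almost surely any $d$ or fewer samples are linearly independent, and the law of $x^0$ is centrally symmetric. Write $P_N=\PP(\cI)$, which is given by \eqref{eq:wendel}.

\emph{A linear program.} On $\cI$ the origin is almost surely interior to the convex hull of the samples, so
\[
\vartheta_N=\min_W\max_{i\le N}(W\cdot x_i^0-\xi_i)
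\]
has a coercive objective. A dual optimum is a probability vector $p$ with $\sum p_ix_i^0=0$, so its support has at least $d+1$ points. Since $\xi$ has a density, no $d+2$ terms can be equal at one $W$. Hence exactly $d+1$ terms are active, namely those in the support of $p$, and they determine a unique minimizer $W_N$. For a fresh sample let
\[
F(z)=\PP(W_N\cdot x^0-\xi<z\mid\text{training data})-\tfrac12.
\]
A convolution of symmetric unimodal laws is symmetric and unimodal. Thus $F$ is odd, increasing, and concave on $[0,\infty)$.

\emph{The trained classifier.} Except with probability $N\Phi(-1/\nu)$, all $1+\nu\xi_i$ are positive. Then, with $W=\sigma S$, the limiting direction of the flow minimizes $B^2+\|W\|^2/\sigma^2$ subject to $W\cdot x_i^0-B(1+\nu\xi_i)\le-1$.

On $\cI^c$, comparison with a feasible point having $B=0$ shows that $W$ stays bounded and $B\to0$ as $\sigma\to\infty$. The constraints keep $W$ away from $0$, so $\mathcal A_\infty=1/2$.

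On $\cI$, feasibility forces $B>0$. With $W=\nu BW'$ the constraints read $B(1-\nu\max_i(W'\cdot x_i^0-\xi_i))\ge1$. As $\sigma\to\infty$, $B$ tends to its least feasible value, so $W'\to W_N$ and $\mathcal A_\infty=\frac12+F(1/\nu)$. Since $\vartheta_N\le\max_i(-\xi_i)<1/\nu$, concavity gives
\begin{equation}\label{eq:concave}
\mathcal A_\infty\le\frac12+\frac{F(\vartheta_N)}{\nu\vartheta_N}\qquad\text{if }\vartheta_N>0.
\end{equation}
We bound the numerator and denominator without conditioning on the signs of $1+\nu\xi_i$. We may assume $d<N$, since otherwise $P_N=0$.

\emph{The numerator.} Add one sample. The enlarged set is inseparable with its last term inactive exactly when $\cI$ holds and $W_N\cdot x^0_{N+1}-\xi_{N+1}<\vartheta_N$. By exchangeability,
\[
\E\big[\tfrac12+F(\vartheta_N);\cI\big]=\frac{N-d}{N+1}P_{N+1}.
\]
Since $P_{N+1}-P_N\le CN^{-1/2}$, we get $\E[F(\vartheta_N);\cI]\le C\eb$.

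\emph{The denominator.} For a set $A$ of more than $d$ indices, let $W_A$ be the least squares fit of $\xi_i$ to $x_i^0$ on $A$. Let $\Omega_A$ be the event that the residuals $W_A\cdot x_i^0-\xi_i$ are positive on $A$ and negative off $A$. All residuals are almost surely nonzero. Negating one pair $(x_i^0,\xi_i)$ preserves both the joint law and $W_A$, and it negates only that residual. Thus $\PP(\Omega_A)=2^{-N}$, and given $\Omega_A$ the residual sum of squares on $A$ has law $\chi^2_{|A|-d}$.

The events $\Omega_A$ are disjoint, because on $\Omega_A$ the vector $W_A$ is the unique minimizer of $\sum_i(W\cdot x_i^0-\xi_i)_+^2$. Let $\Omega$ be their union. On $\Omega_A$ the positive part $p$ of the residual vector satisfies $\sum p_ix_i^0=0$. Hence $\cI$ holds, and
\[
\vartheta_N\ge\frac{-\sum p_i\xi_i}{\sum p_i}=\frac{\|p\|^2}{\sum p_i}\ge\frac{\|p\|}{\sqrt N}.
\]
Let $J\sim\Bin(N,\frac12)-d$. Then $\PP(\cI\setminus\Omega)=P_N-\PP(J\ge1)\le CN^{-1/2}$, so $\E[F(\vartheta_N);\Omega]\le C\eb$, with a nonnegative integrand. For small $c>0$, Chebyshev's inequality for $\chi^2_J$ gives
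\[
\PP(\Omega,\ \vartheta_N\le c\sqrt{\eb})\le\PP(1\le J\le2c^2N\eb)+\frac C{c^2\sqrt N}\le Cc+\frac C{c^2\sqrt N}.
\]
For the last step, use $\max_n\PP(J=n)\le CN^{-1/2}$ if $\sqrt N\eb\le1/c$. Otherwise $\E J\ge N\eb/4$, and Chebyshev's inequality applies to $J$.

Choose $c$ small and then $N_\delta$ large. Markov's inequality for $F(\vartheta_N)1_\Omega$ and \eqref{eq:concave} complete the proof.
\end{proof}

\section{Discussion and limitations}\label{sec:disc}

Inside the critical window, the grokking curve does not average out as the system grows. Its dependence on the sample reduces to one number, $k_N$, which sets separability, the delay and the final accuracy together. The covariance enters only through the harmonic mean of its eigenvalues. Signal noise changes the outcome at a level that tends to zero at the critical point, and this holds far beyond Gaussian data.

\paragraph{Limitations.} We treat gradient flow from the origin and give no rates of convergence. Parts 1 and 2 of Theorem~\ref{thm:main} omit the case $s=\infty$, $k\le0$. Finite times with $\log t\gg\rho$ are controlled only in the setting of Corollary~\ref{cor:time}. For non-Gaussian data we bound the final accuracy as $\sigma\to\infty$, but we do not prove a law for the delay.

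\appendix

\section{Quoted results}\label{app:tools}

Let $g\in\R^N$ and $g'\in\R^d$ be independent standard Gaussian vectors, independent of the data. We write ``w.h.p.'' for ``with probability tending to one''.

\paragraph{Wendel's formula \cite{wendel}.} For i.i.d.\ centrally symmetric samples in general position,
\begin{equation}\label{eq:wendel}
\PP(\cI)=\PP\big(\Bin(N-1,\tfrac12)\ge d\big).
\end{equation}

\paragraph{Steiner and Crofton formulas \cite{almt,mccoy}.} Let $\mathcal C\subset\R^N$ be a closed convex cone that is not a subspace. Let the law of $N-J$ be given by the intrinsic volumes of $\mathcal C$. Then $\dist(g,\mathcal C)^2$ has the mixture law $\chi^2_J$. For a uniformly random $n$-dimensional subspace $F_n$, the Crofton formula and the interlacing of tails and half-tails give
\[
\PP(J\le n-1)\le\PP(F_n\cap\mathcal C\ne\{0\})\le\PP(J\le n).
\]

\paragraph{Gordon's comparison \cite[(16) and (21)]{toh}.} Let $\mathsf P$ be the min-max of $q^\top ZV+\phi(V,q)$ over two compact sets, with $\phi$ continuous. Either variable may be the minimizing one. Let $\mathsf A$ be the same min-max with $q^\top ZV$ replaced by $\|V\|g^\top q+\|q\|g'^\top V$. Then $\PP(\mathsf P<c)\le2\PP(\mathsf A\le c)$. If the sets are convex and the objective is convex-concave, then also $\PP(\mathsf P>c)\le2\PP(\mathsf A\ge c)$.

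\paragraph{Implicit bias \cite{soudry,lyu}.} If some $w$ classifies all samples correctly, logistic gradient flow converges in direction to the minimizer of $\|w\|$ subject to $f_i(w)\le-1$ for all $i$.

\section{The law of one hitting dimension}\label{app:hit}

We prove Lemma~\ref{lem:hit}. Let $\mathcal C$ be the cone generated by $K_I$. It is closed and pointed, and it is independent of $Z$. A subspace meets $K_I$ exactly when it meets $\mathcal C\setminus\{0\}$. For $\eta\ge0$,
\begin{equation}\label{eq:excess}
|g-\eta u|^2-|g_+|^2=|g_-+\eta u|^2-2\eta\av{g_+u}.
\end{equation}
Let $\mathcal X$ be the minimum of \eqref{eq:excess} over $u\in K_I$ and $\eta\ge0$. We first show that
\begin{equation}\label{eq:X}
2\rho^2\mathcal X=-\max_I\sk+o_P(1).
\end{equation}
For $g_i>0$, put $\pi_i=\log(\gamma g_i)$ if $\bullet=\pm$, and $\pi_i=0$ if $\bullet=0$. By \eqref{eq:const},
\begin{equation}\label{eq:mom}
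\av{g_+}=m+O_P(\rho^{-2}),\quad \av{g_+\pi},\ \av{g_+\xi}=O_P(\rho^{-2}),\quad
\av{(\pi+\theta\xi)^21_{g>0}}=\tfrac A2+o_P(1).
\end{equation}

\paragraph{Upper bound.} Fix $(R,h)\in I$ and $h'<h$. Let $c_i=\theta\xi_i-\rho^{1/4}$, and define
\[
u_i=\pi_i+\theta\xi_i+\frac{h'}{4m\rho}\quad(g_i>0),\qquad u_i=\min(g_i/\eta,\,c_i)\quad(g_i\le0).
\]
Uniformly for $\eta\asymp1/\rho$,
\[
\av{(g_-+\eta u)^21_{g\le0}}\le\frac{\eta^2}N\sum_ic_i^2\,1\{|g_i|\le C|c_i|/\rho\}=\eta^2O_P(\rho^{-1/4}),
\]
since each summand has mean at most $C\E|c_i|^3/\rho$. In particular $r(u)=(1+o_P(1))/\eta$. By continuity we can w.h.p.\ choose $\eta=(1+o_P(1))/(\rho R)$ with $r(u)=\rho R$.

By \eqref{eq:mom}, $H^\bullet(u,\theta)\le h'+o_P(1)$. So $u\in K_I$ w.h.p., and in particular $K_I$ is nonempty w.h.p. Also $\av{g_+u}=(h'+o_P(1))/(4\rho)$. Substituting in \eqref{eq:excess} gives $2\rho^2\mathcal X\le A/R^2-h'/R+o_P(1)$. Let $h'\uparrow h$.

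\paragraph{Lower bound.} Let $\eta u$ be the projection of $g$ onto $\mathcal C$, where $u\in K_I$ corresponds to $(R,h)\in I$. Then $\eta|u|\le|g|$ and $|u|\ge m\rho R$, so $\eta=O_P(1/\rho)$. We claim that
\begin{equation}\label{eq:gap}
\av{g_+u}\le\frac h{4\rho}-\av{\mathcal B}+O_P(\rho^{-2}+\rho^{-3}|u|),
\end{equation}
where $\mathcal B_i\ge0$, and where for large $N$ we have $\mathcal B_i\ge c_\delta>0$ whenever $\delta\le g_i\le1/\delta$ and $|u_i-\theta\xi_i-\pi_i|\ge\delta$.

For $\bullet=0$, take $\mathcal B=g_+\big(h/(4m\rho)-u+\theta\xi\big)$ and use \eqref{eq:mom}. For $\bullet=\pm$ and $g_i>0$, let $\gamma\mathcal B_i$ be the gap at $u_i-\theta\xi_i$ between $\psi_{\rho^3}$ and its tangent at $\pi_i$. Put $\mathcal B_i=0$ for $g_i\le0$. Both the value and the slope of $\psi_{\rho^3}$ at $\pi_i$ equal $\gamma g_i+O(g_i^2/\rho^3)$. Averaging, and using $H^-(u,\theta)\le h$ and \eqref{eq:mom}, proves \eqref{eq:gap}.

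It follows that
\[
\mathcal X\ge|g_-+\eta u|^2+2\eta\av{\mathcal B}-\frac{\eta h}{2\rho}-O_P(\rho^{-3}).
\]
By the upper bound, $|g_-+\eta u|=O_P(1/\rho)$. Taking means gives $\eta\rho R=1+o_P(1)$, and then $\av{\mathcal B}=O_P(1/\rho)$. So for each $\delta>0$, the fraction of indices with $g_i>0$ and $|u_i-\theta\xi_i-\pi_i|\ge\delta$ is $o_P(1)$. Truncation and \eqref{eq:mom} give
\[
|g_-+\eta u|^2\ge\eta^2\av{u^21_{g>0}}\ge\eta^2(A/2-o_P(1)).
\]
Thus $2\rho^2\mathcal X\ge A/R^2-h/R-o_P(1)$, which proves \eqref{eq:X}.

\paragraph{Fluctuations.} Apply the Steiner and Crofton formulas conditionally on $\xi$. Write $Q=\dist(g,\mathcal C)^2=N(|g_+|^2+\mathcal X)$. Since $\operatorname{Var}(2G_+^2)=5$,
\[
\rho^2(2Q-N)/N\Rightarrow\mathcal N(-\max_I\sk,\ 5k_1^2).
\]
Realize $Q$ as $\chi^2_J$. Then $Q-J=O_P(\sqrt N)$, so $J/N\to1/2$ in probability. Given $J$, the variable $2\rho^2(Q-J)/N$ is therefore asymptotically $\mathcal N(0,4k_1^2)$. Dividing characteristic functions gives
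\[
\rho^2(2J-N)/N\Rightarrow\mathcal N(-\max_I\sk,\ k_1^2).
\]
The variable $D_I$ lies stochastically between $J$ and $J+1$. Adding $\rho^2(1-2\lambda)\to k_0$ proves the lemma. \qed

\section{Weights of moderate loss lie near one ray}\label{app:ray}

We prove Proposition~\ref{prop:ray}. For $\delta>0$, consider the compact convex sets
\[
T_\pm=\{u:|u|\le2,\ \av{u_+}\le\rho^{-1/7},\ \pm(r(u)-1)\ge\delta\}.
\]
On them $\av{g_+u}\le M\rho^{-1/7}+2|g1_{g>M}|$ for every $M>0$, and $|g_-+u|\ge m\delta-o_P(1)$. By \eqref{eq:excess},
\[
\dist(g,T_\pm)^2/N\ge\tfrac12+m^2\delta^2-o_P(1).
\]
Write $\dist(ZV,T_\pm)=\max_{\|q\|\le1}(q^\top ZV-\max_{u\in T_\pm}q^\top u)$, and minimize over unit $V$. The auxiliary value in Gordon's comparison is at least $\dist(g,T_\pm)-\|g'\|$, which exceeds $1$ w.h.p. Also $\|Z\|_{\mathrm{op}}\le2\sqrt N$ w.h.p. Therefore
\begin{equation}\label{eq:unit}
r(ZV)=1+o_P(1)\quad\text{uniformly over unit $V$ with }\av{(ZV)_+}\le\rho^{-1/7}.
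\end{equation}

Let $V,V'$ be unit vectors satisfying the stronger bound $\rho^{-1/6}$ in place of $\rho^{-1/7}$. Then $r(Z(V+V'))=2+o_P(1)$, so $\|V+V'\|\ge c$. Hence \eqref{eq:unit} applies to the normalized sum. This gives $\|V+V'\|=2+o_P(1)$, and so $\|V-V'\|=o_P(1)$.

Let $\bn$ be the direction of the unique minimizer defining $U_N^+(1,0)$. It satisfies the stronger bound w.h.p., by Proposition~\ref{prop:profile}. So does the direction of any $V$ in the statement with $\|V\|\ge\rho^{-1/6}$. For smaller $V$ the claim is trivial.

Finally, $\bn$ is uniform on the sphere, by rotation invariance of $Z$. Thus $\|\bn\|_*^2=\sigma^2\bn^\top\Sigma^{-1}\bn$ has mean $1$ and variance $O(1/d)$. \qed

\section{The early phase of logistic training}\label{app:early}

Put $L=\log\rho$ and $\sd(q)=\|Z^\top q\|/N$. The next lemma shows that a vector in $[0,1]^N$ close to the kernel of $Z^\top$ can be moved much closer at little cost.

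\begin{lemma}\label{lem:repair}
W.h.p., every $p\in[0,1]^N$ with $\sd(p)\le L^{10}|p|/\rho$ satisfies $|p|\le2\av p$, and there is $p'\in[0,1]^N$ with
\[
\sd(p')\le L^{-10}|p|/\rho,\qquad |p-p'|\le C|p|\big(\rho^{-1/6}+L^{-1/2}1\{|p|>1/(3\sqrt L)\}\big).
\]
\end{lemma}

\begin{proof}
After replacing $g$ by $-g$, the auxiliary problem for minimizing $\sd$ over a set has objective $(|q|\,\|g'\|/\sqrt N-\av{gq})_+$. Both $\|g'\|/\sqrt N$ and $|g_+|$ equal $2^{-1/2}+O_P(\rho^{-2})$. Call $q$ \emph{normalized} if $q\ge0$ and $|q|=1$, and let $\hat g=g_+/|g_+|$. On normalized vectors the objective is at least
\begin{equation}\label{eq:dual}
\tfrac12|g_+|\,|q-\hat g|^2-O_P(\rho^{-2}).
\end{equation}
Put $M=2\sqrt L$. The following three statements hold w.h.p.

(i) \emph{A normalized $q$ with $\sd(q)\le\rho^{-3/4}$ has $|\av q-\pi^{-1/2}|<\rho^{-1/3}$.} Indeed $\av{\hat g}=\pi^{-1/2}+O_P(\rho^{-2})$, so \eqref{eq:dual} is at least $c\rho^{-2/3}$ wherever the conclusion fails. If two normalized vectors have $\sd\le L^{10}/\rho$, apply (i) to each and to their normalized sum. This gives $|q+q'|=2+O(\rho^{-1/3})$, and hence $|q-q'|\le C\rho^{-1/6}$.

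(ii) \emph{A normalized $q$ with $\sd(q)\le L^{10}/\rho$ has $\max_iq_i>M-2$.} Since $N/\rho\to\infty$, binomial concentration shows that a fraction at least $cL^{-1/2}e^{\sqrt L}/\rho$ of the indices has $\sqrt2g_i\ge M-1$. On these indices $\hat g_i\ge M-3/2$. So for $q\le M-2$, the bound \eqref{eq:dual} is much larger than $L^{10}/\rho$.

(iii) \emph{Some normalized $q^*$ has $\sd(q^*)\le L^{-10}/\rho$ and $\max_iq_i^*\le M+2$.} Use the convex comparison on the set $\{0\le q\le M+1,\ \av q\ge\pi^{-1/2}-\rho^{-1/3}\}$. The vector $q=\min(\sqrt2g_+,M+1)$ satisfies $|q-\sqrt2g_+|^2=O_P(e^{-\sqrt L}/\rho)$, so it lies in this set w.h.p. Its auxiliary value is at most $|q-\sqrt2g_+|^2+O_P(\rho^{-2})$. The set therefore contains a vector with $\sd\le L^{-11}/\rho$. By (i) its norm is at least $1-C\rho^{-1/3}$, and we normalize it.

Now let $p\ne0$ be as in the lemma. Statement (i) gives $|p|\le2\av p$ and $\big|p/|p|-q^*\big|\le C\rho^{-1/6}$. Statement (ii) gives $|p|\le1/(M-2)$. Take $p'=\min(|p|,1/(M+2))\,q^*$.
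\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:early}]
We use the notation of Section~\ref{sec:flow} and work on an event of probability tending to one. For $t\le t_0$, \eqref{eq:apriori} gives $\|V\|_*=\sigma\|S\|/\rho\le CL\sigma/\rho$. This is $o(s_N)$ if $\sigma>\rho L^2$. Assume therefore that $\sigma\le\rho L^2$. It suffices to show $\|S(t_0)\|\to0$.

By \eqref{eq:pos} and Proposition~\ref{prop:ray}, $\|V\|\le CL^3$ on $[0,t_0]$. The energy identity gives $\|w(t)\|^2\le t\log2$, which handles $t\le1/L$. For $1/L\le t\le t_0$, put $p=\ell'(f)$. Since $\nabla_S\cL=\Sigma^{1/2}Z^\top p/N$, \eqref{eq:apriori} gives
\[
\sd(p)\le\frac{CL^2}{\rho(1+t)}.
\]
If $\sd(p)>L^{10}|p|/\rho$, then $|p|\le CL^{-8}/(1+t)$, and we set $p'=0$. Otherwise take $p'$ from Lemma~\ref{lem:repair}. In that case $|p|\le2\cL\le C(1+\beta)^2/(1+t)$, so the indicator in the lemma vanishes for $t\ge L$. In both cases,
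\[
|p-p'|\le\epsilon(t):=C\,\frac{L^{-8}+L^{-1/3}1_{t\le L}}{1+t},\qquad
|\av{p'u}|\le\rho\|V\|\sd(p')\le\frac{CL^{-5}}{1+t}.
\]

Let $\Ent$ be the binary entropy. We have $\ell(z)=\max_{q\in[0,1]}(qz+\Ent(q))$, with the maximum at $q=\ell'(z)$. Thus $\av{pf+\Ent(p)}\ge\av{p'f+\Ent(p')}$. Using $|\Ent(q)-\Ent(q')|\le\Ent(|q-q'|)$ and concavity, we obtain
\[
\frac d{dt}\frac{\|S\|^2}2=-\av{pu}\le|\av{p'u}|+\Ent(\epsilon(t))+C(1+\beta)\epsilon(t).
\]
The integral of the right side over $[1/L,\rho^4]$ is $O(L^{-4}+L^{-1/3}\log^2L)$, which tends to zero.
\end{proof}

\end{document}
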